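\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{\bf Adaptive almost sure confidence bands for the regression function under independent censoring: a well-ordering criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Laws of the logarithm yield confidence bands which, under each fixed distribution, almost surely contain the regression function from some sample size on. Maillot and Viallon built such bands from right-censored data and asked how to tune them optimally. We determine how narrow any band with this coverage property can be. We assume that censoring is independent of the lifetime and the covariate, that the response is a bounded function of the lifetime vanishing beyond a time within follow-up, and that the design and the conditional law are continuous and nondegenerate. The band must be valid on H\"older--Zygmund balls of known radius whose smoothness index ranges over a compact interval. It can then have the optimal width at every index in a set $S$ if and only if $S$ is well-ordered. If it is, the exact constant for known smoothness is attained. If it is not, a power of $n$ is lost at some polynomial regression function. We also characterize all attainable orders of width, for known and for unknown radius.
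\end{abstract}

\section{Introduction-Motivations}

A uniform law of the logarithm gives the exact almost sure size of the largest error of a kernel estimator (see \cite{EM00}, \cite{VVK}). Deheuvels and Mason \cite{DM04} turned such laws into bands with asymptotic level $100\%$, often called \emph{certainty bands}. Maillot and Viallon \cite{MV} did so for inverse probability of censoring weighted [I.P.C.W.] regression estimators, in a strong form: with probability one, their band contains the regression function for all large $n$. It relies on undersmoothing, and its half-width in dimension $d$ is at least of order $n^{-2/(4+d)}\sqrt{\log n}$. After their simulation study, they call for a rule that selects the bandwidth of the band optimally, and leave the meaning of optimality open. The natural goal is the order $(\log n/n)^{s/(2s+d)}$ whenever the regression function has smoothness $s$. We determine how far this goal can be reached, by any estimator and any rule.

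Bands whose coverage is uniform over the model cannot adapt to even two values of $s$ (Low \cite{Low}, Genovese and Wasserman \cite{GW}), unless some functions are removed from the model (Gin\'e and Nickl \cite{GN}). These results do not apply to certainty bands, for which the time from which coverage holds may depend on the distribution. The closest earlier results concern coverage in probability at each fixed distribution, in uncensored models. Hoffmann and Nickl \cite{HN} showed that one can then adapt to two H\"older balls of known radius, and their argument extends to finitely many. Bull \cite{Bull} showed that the optimal order cannot be attained on a whole interval of values of $s$, even under a weak self-similarity condition. Related obstructions for $L^2$ balls, including that of an unbounded radius, are in \cite{BN} and \cite{NS}.

We locate the boundary between these two cases. Under the hypotheses of Section 2, fix the radius and require coverage for all $s\in[s_0,s_1]$. Adaptation to $S\subset[s_0,s_1]$ is then possible exactly when $S$ is \emph{well-ordered}, that is, contains no infinite strictly decreasing sequence. An increasing sequence of indices thus costs nothing, not even in the constant, while a strictly decreasing one costs a power of $n$. The optimal constant involves the efficient variance of the censored model in place of the I.P.C.W. variance.

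Several of our tools are borrowed. The extremal problem behind the constant, and the prior with random signs that shows its optimality, come from minimax estimation in sup-norm (Korostelev \cite{Kor}, Donoho \cite{Don}, and Ga\"\i ffas \cite{Gai} for random designs). The augmented synthetic data are those of Rubin and van der Laan \cite{RvdL}. Bands obtained by inverting local tests appear in D\"umbgen \cite{Dum}, and tests based on products of mean one in \cite{WR}. Almost sure decisions between hypotheses were studied by Dembo and Peres \cite{DP}, and ordinals are used to count changes of mind in inductive inference \cite{FS}.

Section 2 sets out the model. The criterion is stated in Section 3, along with the lower bounds behind it and a description of all attainable orders of width. Section 4 draws consequences, in particular for the bands of \cite{MV}. The proofs are in Section 5, and two classical facts are recalled in the Appendix.

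\section{Notations and hypotheses}

Let $Y\geq0$ be a lifetime, $C\geq0$ a censoring time and $X\in\R^d$ a covariate, with joint law $P$. We observe independent copies $(Z_i,\delta_i,X_i)$, $i\geq1$, of $(Z,\delta,X)$, where $Z=\min(Y,C)$ and $\delta=\1_{\{Y\leq C\}}$. Let $G$ be the distribution function of $C$, let $\bar G=1-G$, and let $G_n^\star$ be the Kaplan--Meier estimator of $G$.

Fix two closed cubes $I$ and $J$ of $\R^d$, with $I$ in the interior of $J$. Fix $\tau>0$ and a bounded measurable function $\psi$ on $[0,\infty)$ which vanishes on $(\tau,\infty)$ and is not almost everywhere zero. The regression function is
\[
m(x)=m_P(x)=\E(\psi(Y)\mid X=x),\qquad x\in J.
\]
We write $\|\cdot\|_D$ for the sup-norm on $D$, and omit $D$ when it is the whole domain. Let $\PP$ be the set of laws satisfying the following assumptions.
\begin{itemize}
\item[$(\mathcal I)$] $C$ is independent of $(X,Y)$.
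\item[$(A)$] $G$ is continuous and $G(\tau)<1$.
\item[$(F.1)$] $(X,Y)$ has a density. The density $f$ of $X$ is continuous and positive on $J$. The conditional density $p(\cdot|x)$ of $Y$ is a continuous function of $x\in J$ with values in $L^1$.
\item[$(F.2)$] For all $x\in J$, $P(Y>\tau\mid X=x)>0$ and $\Var(\psi(Y)\mid X=x)>0$.
\end{itemize}
Apart from the nondegeneracy condition $(F.2)$, this is essentially the setting of Theorem 3.1 in \cite{MV}, for one function $\psi$ and under their assumption $(\mathbf A)(i)$.

To measure smoothness, fix an integer $r\geq1$. For $0<s<r$ and a convex set $D$, put
\[
\Delta_v^rg(x)=\sum_{k=0}^r(-1)^{r-k}\binom rk g(x+kv),\qquad
[g]_{s,D}=\sup_{v\neq0;\ x,\,x+rv\in D}\frac{|\Delta^r_vg(x)|}{|v|^s},
\]
where $|v|$ is the Euclidean norm. For $L>0$, set
\[
\Sigma(s,L)=\{g\in C(J):[g]_{s,J}\leq L\},\qquad \PP(s,L)=\{P\in\PP:m_P\in\Sigma(s,L)\}.
\]
The sets $\Sigma(s,L)$ are H\"older--Zygmund balls, and the usual H\"older balls when $r=1$. For a set $\Theta$ of pairs $\theta=(s,L)$, write $\PP(\Theta)=\bigcup_{\theta\in\Theta}\PP(\theta)$.

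A \emph{band} is a sequence of families of closed intervals $\BB_n(x)=[A_n(x),B_n(x)]$, $x\in I$, computed from the first $n$ observations. Its half-width is $W_n=(B_n-A_n)/2$. We write $g\in\BB_n$ if $g(x)\in\BB_n(x)$ for all $x\in I$. These events and the suprema below are assumed measurable, as they are when $A_n$ and $B_n$ are continuous in $x$. Given a set of laws, we say that
\begin{itemize}
\item $\BB_n$ is a \emph{certainty band} if $P(m_P\in\BB_n\text{ for all large }n)=1$ for each $P$ in the set;
\item $\BB_n$ has \emph{level} $\beta$ if $\liminf_nP(m_P\in\BB_n)\geq\beta$ for each $P$ in the set.
\end{itemize}

\begin{rem}
A certainty band has level $1$. Definition (4.5) in \cite{MV} also asks that a slightly shrunken band fail to cover. We do not impose this, and judge a band by its width. Our lower bounds apply to their bands enlarged by any factor $1+\e$.
\end{rem}

For $t\leq\tau$, let $\bar F(t|x)=P(Y>t\mid X=x)$ and $Q(t|x)=\E(\psi(Y)\mid Y>t,X=x)$. Set $Q(t|x)=0$ for $t>\tau$. Introduce
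\begin{align*}
\sigma_*^2(x)&=\int_0^\tau\frac{\{\psi(t)-Q(t|x)\}^2}{\bar G(t)}\,p(t|x)\,dt,\\
\omega_s&=\sup\big\{u(0):u\in C(\R^d),\ [u]_{s,\R^d}\leq1,\ \|u\|_{L^2}\leq1\big\}.
\end{align*}
The benchmark order and the benchmark half-width are
\begin{equation}\label{rho}
a_n(s)=\Big(\frac{\log n}n\Big)^{\frac s{2s+d}},\qquad
\rho_n(s,L;x)=\omega_sL^{\frac d{2s+d}}\Big\{\frac{2d}{2s+d}\,\frac{\sigma_*^2(x)}{f(x)}\Big\}^{\frac s{2s+d}}a_n(s).
\end{equation}

\begin{rem}
We have $0<\omega_s<\infty$, finiteness being a consequence of Fact \ref{whitney}. For $r=1$ the extremal function is $(\omega_s-|z|^s)_+$, so that
$\omega_s=\{(s+d)(2s+d)/(2s^2\mathcal V_d)\}^{s/(2s+d)}$, where $\mathcal V_d$ is the volume of the unit ball. Lemma \ref{synthetic} shows that $\sigma_*^2$ is continuous and positive, and that the I.P.C.W. variance $\sigma_\psi^2$ of \cite{MV} exceeds it by $\int_0^\tau Q^2\bar F\,\bar G^{-2}dG$.
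\end{rem}

\section{Main result}

Throughout this section, $0<s_0<s_1<r$ and $\Theta=[s_0,s_1]\times\Lambda$, where the set of radii $\Lambda\subset(0,\infty)$ is nonempty and closed in $\R$. Coverage is required on all of $\PP(\Theta)$.

\begin{theo}\label{main}
Let $\Lambda$ be compact and let $S\subset[s_0,s_1]$.
\begin{itemize}
\item[(i)] Suppose that $S$ is well-ordered, and let $\e>0$. There is a certainty band on $\PP(\Theta)$ such that, for all $s\in S$, $L\in\Lambda$ and $P\in\PP(s,L)$, with probability one,
\begin{equation}\label{sharp}
\limsup_{n\to\infty}\ \sup_{x\in I}\frac{W_n(x)}{\rho_n(s,L;x)}\leq1+\e.
\end{equation}
If $\Lambda$ is finite, one may take $\e=0$.
\item[(ii)] Suppose that $S$ is not well-ordered, and let $L\in\Lambda$. For every band with some level $\beta>0$ on $\PP(\Theta)$, there are $s\in S$, $\e>0$ and $P\in\PP(s,L)$, with $m_P$ a polynomial, such that
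\[
\liminf_{n\to\infty}P\big(\|W_n\|_I\geq n^\e a_n(s)\big)>0.
\]
\end{itemize}
\end{theo}

The next theorem concerns a single ball. Its first part says that the worst-case order of the width already occurs at a fixed polynomial strictly inside the ball. Its second part says that the constant $1$ in (\ref{sharp}) cannot be lowered, even when $s$ and $L$ are known.

\begin{theo}\label{lower}
Let $0<s<r$ and $L>0$, and let $\BB_n$ have level $\beta>0$ on $\PP(s,L)$.
\begin{itemize}
\item[(i)] There are $c>0$ and $P\in\PP$, with $m_P$ a polynomial and $[m_P]_{s,J}<L$, such that
$\liminf_nP(\|W_n\|_I\geq c\,a_n(s))>0$.
\item[(ii)] There is $P\in\PP(s,L)$ such that, with probability at least $\beta$,
\[
\limsup_{n\to\infty}\ \sup_{x\in I}\frac{W_n(x)}{\rho_n(s,L;x)}\geq1.
\]
\end{itemize}
Both statements remain true if $f$ and $G$ are fixed and known.
\end{theo}

When the optimal order is out of reach, one may ask for less. The last theorem decides every such request. The constants implied by $O(\cdot)$ may depend on $\theta$.

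\begin{theo}\label{orders}
For each $\theta\in\Theta$, let $\{w_n(\theta)\}_{n\geq1}$ be any sequence of positive numbers. The following statements are equivalent.
\begin{itemize}
\item[(i)] Some certainty band on $\PP(\Theta)$ has $\|W_n\|_I=O(w_n(\theta))$ almost surely, for all $\theta\in\Theta$ and $P\in\PP(\theta)$.
\item[(ii)] Some band with a positive level on $\PP(\Theta)$ has $\|W_n\|_I=O_P(w_n(\theta))$, for all $\theta\in\Theta$ and $P\in\PP(\theta)$.
\item[(iii)] The two conditions below hold, the second being void if $\Lambda$ is bounded.

$(W.1)$ Each $(t,L')\in\Theta$ has a neighbourhood in which every $\theta\in\Theta$ satisfies $a_n(t)=O(w_n(\theta))$.

$(W.2)$ There is $L_1$ such that $a_n(s_0)=O(w_n(s,L))$ for all $(s,L)\in\Theta$ with $L>L_1$.
\end{itemize}
\end{theo}

\begin{rem}
The bands that we construct establish what is attainable. We make no claim about their computation, or about uniformity in $P$. We also leave open whether $\e=0$ is possible in (\ref{sharp}) for an interval of radii.
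\end{rem}

\section{Corollaries-Applications}

\subsection{Corollaries}

In this paragraph $\Theta$ is as in Section 3. The first corollary shows that there is no best certainty band.

\begin{cor}\label{cor1}
Let $\Lambda=\{L\}$ and let $\BB_n$ be a certainty band on $\PP(\Theta)$. The set of $s\in[s_0,s_1]$ such that $\|W_n\|_I=O_P(n^\e a_n(s))$ for all $\e>0$ and all $P\in\PP(s,L)$ is well-ordered, hence countable. For each other $s\in[s_0,s_1]$, there is a certainty band on $\PP(\Theta)$ which is contained in $\BB_n$ and satisfies (\ref{sharp}) on $\PP(s,L)$ with $\e=0$.
\end{cor}

\begin{cor}\label{cor2}
Let $\varphi$ map $[s_0,s_1]$ into itself. Consider the existence of a certainty band on $\PP(\Theta)$ with $\|W_n\|_I=O(a_n(\varphi(s)))$ almost surely on each $\PP(s,L)$, $(s,L)\in\Theta$.
\begin{itemize}
\item[(i)] If $\Lambda$ is compact, such a band exists if and only if each $t\in[s_0,s_1]$ has a neighbourhood on which $\varphi\leq t$.
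\item[(ii)] If $\Lambda$ is unbounded, it exists if and only if $\varphi\equiv s_0$.
\end{itemize}
\end{cor}

For compact $\Lambda$ and any $0<\e<1$, one can therefore attain $\varphi(s)=\max(s_0,s-\e)$, but not $\varphi(s)=s_0+\e(s-s_0)$.

\subsection{Application to the bands of Maillot and Viallon}

The bands (4.9) of \cite{MV}, with any data-driven local bandwidth $H_n(x)$, are bands in our sense. By Corollary \ref{cor1}, a selection rule that keeps them valid for all $s\in[s_0,s_1]$ can give the optimal exponent on at most a well-ordered set of indices. By Corollary \ref{cor2}, if the radius is unbounded, no rule improves on the order $a_n(s_0)$ for all functions of some higher smoothness.

Their Theorem 4.1 assumes three continuous derivatives for the densities. When only $m$ is assumed to have three continuous derivatives, the best width is as follows. Take $r=4$ in (\ref{rho}), and let $\PP_3=\{P\in\PP:m_P\in C^3(J)\}$.

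\begin{cor}\label{cor3}
For every $L>0$, however small, there is a certainty band on $\PP_3$ such that $\limsup_n\sup_{x\in I}W_n(x)/\rho_n(3,L;x)\leq1$ almost surely for all $P\in\PP_3$. No band with a positive level on $\PP_3$ has $\|W_n\|_I=o_P(a_n(3))$ for all $P\in\PP_3$.
\end{cor}

On $\PP_3$, the exponent $2/(4+d)$ of \cite{MV} can thus be raised to $3/(6+d)$ and no further.

\section{Proofs}

The lower bounds rest on Baire's theorem, which makes coverage uniform near some law with a polynomial regression function. For the upper bounds we first treat known $(s,L)$, and then select these parameters by a transfinite sequence of tests.

When $s$ is fixed, we write
\[
\ell=\log n,\qquad h=(\ell/n)^{1/(2s+d)},\qquad \lambda=\frac d{2s+d},
\]
so that $h^s=a_n(s)$, $nh^{2s+d}=\ell$ and $h^{-d}=n^{\lambda+o(1)}$. Rescaling the argument and the values of $u$ in the definition of $\omega_s$ gives
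\begin{equation}\label{variational}
\frac{\rho_n(s,L;x)}{h^s}=\rho(x):=\sup\Big\{u(0):u\in C(\R^d),\ [u]_{s,\R^d}\leq L,\ \frac{f(x)}{\sigma_*^2(x)}\int u^2\leq2\lambda\Big\}.
\end{equation}

\subsection{Two useful technical results}

For a bounded measurable $q$ vanishing on $(\tau,\infty)$, define the synthetic response
\begin{equation}\label{Tq}
T_q=\frac{\delta\psi(Z)+(1-\delta)q(Z)}{\bar G(Z\wedge\tau)}-\int_{(0,Z\wedge\tau]}q\,d(1/\bar G).
\end{equation}
The I.P.C.W. response is $T_0$. Write $T^*$ for $T_q$ with $q=Q(\cdot|X)$.

\begin{lem}\label{synthetic}
Let $P\in\PP$.
\begin{itemize}
\item[(i)] For $x\in J$, we have $\E(T_q\mid X=x)=m(x)$ and
\[
\Var(T_q\mid X=x)=\sigma_*^2(x)+\int_0^\tau\{q(t)-Q(t|x)\}^2\frac{\bar F(t|x)}{\bar G^2(t)}\,dG(t).
\]
Moreover, $\sigma_*^2(x)$ is positive and depends continuously on $p(\cdot|x)\in L^1$.
\item[(ii)] For $\gamma\in C(J)$ with $\|\gamma\|_J$ small enough, there is $P^\gamma\in\PP$ with regression function $m+\gamma$, which differs from $P$ only in the conditional density on $J$. It satisfies
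$\sup_{x\in J}\|p^\gamma(\cdot|x)-p(\cdot|x)\|_{L^1}=O(\|\gamma\|_J)$.
The likelihood ratio of one observation is
\[
1+\gamma(X)\{T^*-m(X)\}/\sigma_*^2(X)
\]
if $X\in J$, and $1$ otherwise.
\end{itemize}
\end{lem}

\begin{proof}
Work conditionally on $X=x$ and drop $x$ from the notation. By $(\mathcal I)$, given $Y=y$, both $(1-\delta)q(Z)/\bar G(Z\wedge\tau)$ and the integral in (\ref{Tq}) have mean $\int_0^{y\wedge\tau}q\,dG/\bar G$. Hence
\begin{equation}\label{unbiased}
\E(T_q\mid Y)=\psi(Y).
\end{equation}
Let $b=(\psi-Q)/\bar G$ on $[0,\tau]$ and $b=0$ beyond. Put $\Gamma(t)=\int_0^{t\wedge\tau}bp/\bar F$ and $\chi=b-\Gamma$. These functions are bounded. On $[0,\tau]$ we have $Q'=(Q-\psi)p/\bar F$ almost everywhere, $Q(0)=m$ and $Q(\tau)=0$. Integration by parts gives, for $t\leq\tau$,
\[
\frac{Q(t)}{\bar G(t)}-\int_0^tQ\,d(1/\bar G)=m-\Gamma(t),
\]
and so $T^*-m=\delta b(Z)-\Gamma(Z)$. Since
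$\E\Gamma^2(Z)=2\int\Gamma b\,\bar Gp=2\E\{\delta b(Z)\Gamma(Z)\}$,
we get $\Var T^*=\int b^2\bar Gp=\sigma_*^2$. By (\ref{unbiased}) and $(F.2)$, $\sigma_*^2\geq\Var\psi(Y)>0$. The same calculation with $Y$ and $C$ exchanged gives
$\E(T_q-T^*)^2=\int_0^\tau(q-Q)^2\bar F\bar G^{-2}dG$.

Next, $(\Gamma\bar F)'=\chi p$. Thus $\E\chi(Y)=0$ and $\E(\chi(Y)\mid Y>t)=-\Gamma(t)$, so that
\begin{equation}\label{score}
\E(\chi(Y)\mid Z,\delta)=T^*-m.
\end{equation}
By (\ref{unbiased}) and (\ref{score}), $\E\{T_q(T^*-m)\}=\E\{\psi(Y)\chi(Y)\}$ for every $q$. Taking $q=Q$ shows that this common value is $\sigma_*^2$. Hence $T_q-T^*$ is orthogonal to $T^*-m$, and the variance formula follows. As $\bar F(\tau)>0$, the functions $Q$, $b$, $\Gamma$ and $\chi$ depend continuously in sup-norm on $p\in L^1$. This proves (i).

For (ii), take $p^\gamma(y|x)=p(y|x)\{1+\gamma(x)\chi(y|x)/\sigma_*^2(x)\}$. For small $\gamma$ this is a density, continuous in $x$ and at least $p/2$, so $(F.1$-$2)$ hold. Its regression function is $m+\gamma$ because $\E\{\psi(Y)\chi(Y)\}=\sigma_*^2$. The likelihood ratio is given by (\ref{score}).
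\end{proof}

\begin{lem}\label{compact}
Let $D'\subset D$ be closed cubes, and let $u\in C(D)$ satisfy $[u]_{s,D}\leq L$ and $\|u\|_{D'}\leq M$. Then $\|u\|_D\leq c$ and $|u(y)-u(z)|\leq c|y-z|^{s/(s+1)}$ on $D$, where $c$ depends only on $r,d,s,L,M$ and the sides of the two cubes.
\end{lem}

\begin{proof}
By Fact \ref{whitney}, $u$ is within a bounded distance on $D$ of a polynomial of degree less than $r$. This polynomial is bounded on $D'$, hence on $D$, which gives the first bound. For $y$ close to $z$, take a cube in $D$ of side $t=|y-z|^{1/(s+1)}$ containing both points. On it, $u$ is within $O(t^s)$ of a bounded polynomial of degree less than $r$, whose gradient is $O(1/t)$. So $|u(y)-u(z)|=O(t^s+|y-z|/t)$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

\noindent{\it A Baire space of laws.}
Fix $f$, $G$ and the conditional law of $Y$ outside $J$. Let $\XX$ be the corresponding subset of $\PP(s,L)$, with distance $\sup_{x\in J}\|p(\cdot|x)-p'(\cdot|x)\|_{L^1}$. It is nonempty, since one may take $p(\cdot|x)$ positive and independent of $x$. Without $(F.2)$ this space would be complete, and $(F.2)$ is an open condition. Hence $\XX$ is a Baire space.

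Suppose that $P_k\to P$ in $\XX$, and that $E_k$ and $E$ are events on $n$ observations with $\limsup_kE_k\subset E$. Convergence in total variation and Fatou's lemma give
\begin{equation}\label{usc}
P(E)\geq\limsup_kP(E_k)=\limsup_kP_k(E_k).
\end{equation}
Since the intervals $\BB_n(x)$ are closed, this applies to $E_k=\{m_{P_k}\in\BB_n\}$ and $E=\{m_P\in\BB_n\}$.

Call $P\in\XX$ \emph{regular} if $m_P$ is a polynomial and $[m_P]_{s,J}<L$. Regular laws are dense. Indeed, mixing $p(\cdot|x)$ with a small proportion of a fixed density makes $[m]_{s,J}<L$. Compose $m$ with a slight contraction of $J$ about its centre, and then mollify. Neither step increases the seminorm. Approximating the result in $C^r(J)$ gives a polynomial $\tilde m$, as close to $m$ in sup-norm as we wish, with $[\tilde m]_{s,J}<L$. The law $P^{\tilde m-m}$ of Lemma \ref{synthetic} is regular and close to $P$.

\medskip\noindent{\it Perturbations of a regular law.}
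Fix a regular $P$, an interior point $x_0$ of $I$ and $0<\e<1$. There is a smooth compactly supported $u$ with
\begin{equation}\label{choiceu}
[u]_{s,\R^d}<L,\qquad \kappa:=\frac{f(x_0)}{\sigma_*^2(x_0)}\int u^2<2\lambda,\qquad u(0)>(1-\e)\rho(x_0).
\end{equation}
To see this, take a nearly extremal function in (\ref{variational}), multiply it by a constant slightly below $1$, and mollify. As the function is in $L^2$, the result and all its derivatives vanish at infinity. A distant smooth cut-off then changes it arbitrarily little in $L^2$ and in $C^r(\R^d)$, hence also in $[\cdot]_{s,\R^d}$.

Let $x_1,\dots,x_M$ be the points of a lattice of mesh $h\ell$ that lie within $1/\ell$ of $x_0$. Then $M=n^{\lambda+o(1)}$. For $\zeta\in[-1,1]^M$, put
\[
\gamma_j(x)=h^su\Big(\frac{x-x_j}h\Big),\qquad \gamma_\zeta=\sum_j\zeta_j\gamma_j,\qquad P_\zeta=P^{\gamma_\zeta}.
\]
For large $n$ the $\gamma_j$ have disjoint supports in $I$. If $|v|\leq h\sqrt\ell$, a segment $[x,x+rv]$ meets at most one of them. Since $|\Delta^r_vm|=O(|v|^r)$,
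\[
\frac{|\Delta_v^r(m+\gamma_\zeta)(x)|}{|v|^s}\leq
\begin{cases}
[u]_{s,\R^d}+O(|v|^{r-s})&\text{if }|v|\leq h\sqrt\ell,\\
[m]_{s,J}+2^r\|u\|\,\ell^{-s/2}&\text{if }|v|>h\sqrt\ell.
\end{cases}
\]
Both bounds are eventually below $L$. Thus $P_\zeta\in\XX$ for large $n$, and $P_\zeta\to P$ uniformly in $\zeta$.

The likelihood ratio of the sample is $\prod_j\LL_j(\zeta_j)$, where
\[
\LL_j(t)=\prod_{i=1}^n(1+t\xi_{ij}),\qquad \xi_{ij}=\gamma_j(X_i)\frac{T_i^*-m(X_i)}{\sigma_*^2(X_i)},
\]
and $\xi_{ij}=0$ if $X_i\notin J$. We have $\xi_{ij}=O(h^s)$ uniformly. Let $\E_X$ denote expectation under $P$ given $X_1,\dots,X_n$. Under $\E_X$, the $\LL_j$ are independent with mean one. The variables
\[
V_j=\sum_i\E_X\xi_{ij}^2=\sum_i\gamma_j^2(X_i)/\sigma_*^2(X_i)
\]
have mean $(\kappa+o(1))\ell$, uniformly in $j$, and summands of size $O(h^{2s})$. By Bernstein's inequality,
\begin{equation}\label{Vj}
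\max_j|V_j/\ell-\kappa|\to0\quad\text{in probability.}
\end{equation}

\medskip\noindent{\it Proof of (i).}
Fix $0<\beta'<\beta$. The sets
\[
\XX_N=\{P\in\XX:P(m_P\in\BB_n)\geq\beta'\text{ for all }n\geq N\}
\]
are closed by (\ref{usc}), and their union is $\XX$. One of them therefore contains a neighbourhood of a regular law $P$. For large $n$ it contains all the $P_\zeta$, built with $\e=1/2$.

For $0\leq t\leq1/2$, the $\LL_j(t)$ are uncorrelated, and $\E\LL_j^2(t)\leq\exp(t^2\E V_j)\leq n^{\kappa/4+o(1)}$. Hence
\[
\E\Big(\frac1M\sum_j\LL_j(t)-1\Big)^2\leq n^{-\lambda+\kappa/4+o(1)}\to0.
\]
So the law of the sample under $P$ and its average law under the $P^{t\gamma_j}$ are at total variation distance $o(1)$. Under each $P^{t\gamma_j}$, the event
\[
E(t)=\{m+t\gamma_{j'}\in\BB_n\text{ for some }j'\}
\]
has probability at least $\beta'$. It follows that $P(E(t))\geq\beta'-o(1)$.

Choose an integer $k$ with $(k+1)\beta'>1$, and let $\nu$ count the events $E(i/(2k))$, $0\leq i\leq k$, that occur. As $\nu\leq1+k\1_{\{\nu\geq2\}}$,
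\[
\liminf_nP(\nu\geq2)\geq\{(k+1)\beta'-1\}/k>0.
\]
If $\nu\geq2$, the band contains functions $m+t\gamma_j$ and $m+t'\gamma_{j'}$ with $t-t'\geq1/(2k)$. Whether or not $j=j'$, they differ at $x_j$ by at least $h^su(0)/(2k)$. Thus $\|W_n\|_I\geq h^su(0)/(4k)$, which proves (i).

\medskip\noindent{\it Proof of (ii).}
Let $E_n(P,\e)$ be the event that $m_P\in\BB_n$ and $W_n\leq(1-\e)\rho_n(s,L;\cdot)$ on $I$, with $\rho_n$ computed under $P$. By (\ref{usc}) and the continuity of $\sigma_*^2$, the set
\[
\XX_{N,\e}=\{P\in\XX:P(E_n(P,\e))\geq\e\text{ for all }n\geq N\}
\]
is closed. We claim that its interior is empty.

Otherwise it contains a neighbourhood of a regular $P$, and hence all $P_\zeta$, $\zeta\in\{-1,1\}^M$, for large $n$. The value of $\rho(x_j)$ under $P_\zeta$ tends to that of $\rho(x_0)$ under $P$, uniformly in $j$ and $\zeta$. By (\ref{choiceu}), $E_n(P_\zeta,\e)$ then implies $W_n(x_j)<h^su(0)$ for all $j$. On this event, the sign $\hat\zeta_j$ of $\{A_n(x_j)+B_n(x_j)\}/2-m(x_j)$ equals $\zeta_j$ for all $j$. Therefore
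\begin{align*}
\e\leq2^{-M}\sum_\zeta P_\zeta(\hat\zeta=\zeta)
&\leq\E\prod_j\tfrac12\max\{\LL_j(1),\LL_j(-1)\}\\
&=\E\prod_j\Big(1-\tfrac12\E_X\min\{\LL_j(1),\LL_j(-1)\}\Big).
\end{align*}
Now $\log\LL_j(\pm1)\geq-|\sum_i\xi_{ij}|-(\frac12+o(1))\sum_i\xi_{ij}^2$. By Jensen's inequality,
\[
\E_X\min\{\LL_j(1),\LL_j(-1)\}\geq\exp\big\{-\sqrt{V_j}-(\tfrac12+o(1))V_j\big\}.
\]
Fix $\lambda'\in(\kappa/2,\lambda)$. By (\ref{Vj}), with probability tending to one, the right-hand side exceeds $n^{-\lambda'}$ for all $j$. Hence $\e\leq\exp(-Mn^{-\lambda'}/2)+o(1)\to0$, a contradiction.

By Baire's theorem, some $P\in\XX$ lies outside all the sets $\XX_{N,1/k}$, $N\geq1$, $k\geq2$. For this law, $\liminf_nP(E_n(P,\e))=0$ for every $0<\e<1$. Since the band has level $\beta$,
\[
\limsup_nP\Big(\sup_{x\in I}W_n(x)/\rho_n(s,L;x)>1-\e\Big)\geq\beta.
\]
These events thus occur infinitely often with probability at least $\beta$. Letting $\e\downarrow0$ proves (ii). \qed

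\subsection{The case where $s$ and $L$ are known}

\begin{prop}\label{known}
For each $\theta=(s,L)$ with $0<s<r$ and $L>0$, there is a band $\BB_n^\theta$ with the following property. Let $P\in\PP$ be such that, for some $v_0>0$,
\begin{equation}\label{local}
|\Delta_v^rm(x)|\leq L|v|^s\quad\text{whenever }x,\,x+rv\in J\text{ and }|v|\leq v_0.
\end{equation}
Then, with probability one, $m\in\BB_n^\theta$ for all large $n$, and
$\limsup_n\sup_{x\in I}W_n(x)/\rho_n(s,L;x)\leq1$.
\end{prop}

\begin{proof}
We recompute the band only at the times $n_k=\lceil e^{\sqrt k}\rceil$, and keep it unchanged in between. As $n_{k+1}/n_k\to1$, it suffices to prove the result along this sequence. Below, $n$ runs through it.

\medskip\noindent{\it Construction.}
Let $\mathcal K$ be the set of finite rational combinations of indicators of bounded half-open boxes in $\R^d$ with rational vertices. Let $\mathcal Q$ be the set of finite rational combinations of the functions $\1_{[0,t\wedge\tau]}$, with $t>0$ rational. Enumerate $\mathcal K\times\mathcal Q$. Call a pair $(K,q)$ \emph{active} if its rank, the norm $\|K\|$ and the sum of the absolute values of the coefficients of $q$ are all at most $\ell$. Each fixed pair is active for large $n$.

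Let $\hat T_{q,i}$ be given by (\ref{Tq}) for the $i$-th observation, with $\bar G$ replaced by $\max(1-G_n^\star,1/n)$. For $q=\1_{[0,t]}$ with $t\leq\tau$, the integral in (\ref{Tq}) is $1/\bar G(Z\wedge t)-1$. So Fact \ref{km} shows that, almost surely for large $n$ and all active pairs,
\begin{equation}\label{plugin}
\max_{i\leq n}|\hat T_{q,i}-T_{q,i}|\leq\eta_n:=n^{-1/2}\ell^2.
\end{equation}
Let $\GG_n$ be a regular grid in $I$ with mesh of order $h/\ell$, so that $\log|\GG_n|\sim\lambda\ell$. Given $x$ and $K$, write $K_i=K((X_i-x)/h)$. All sums and products below run over the $i\leq n$ with $X_i\in J$.

Define $\CC_n$ as the set of $g\in C(J)$ with $\|g\|_J\leq\|\psi\|$ which satisfy (\ref{local}) with $v_0=1/\ell$, and for which
\begin{equation}\label{tests}
\prod_i\Big(1+h^sK_i\{\hat T_{q,i}-g(X_i)\}-h^s\eta_n|K_i|\Big)_+\leq|\GG_n|\,\ell^5
\end{equation}
for all $x\in\GG_n$ and all active $(K,q)$. By Lemma \ref{compact}, applied on small cubes, $\CC_n$ is compact. Set
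\[
A_n(x)=\min_{g\in\CC_n}g(x),\qquad B_n(x)=\max_{g\in\CC_n}g(x),
\]
and use $[-\|\psi\|,\|\psi\|]$ if $\CC_n$ is empty. These functions are continuous in $x$. They are measurable in the data, since $\CC_n$ is cut out of a fixed compact set by finitely many constraints which are continuous in $g$.

\medskip\noindent{\it Coverage.}
Take $g=m$. Under (\ref{plugin}), each factor in (\ref{tests}) is at most $1+h^sK_i\{T_{q,i}-m(X_i)\}$ for large $n$, this quantity being $1+O(h^s\ell^2)$ and hence positive. By Lemma \ref{synthetic}, the product of these quantities has mean one. By Markov's inequality, the probability that one of the at most $|\GG_n|\ell$ such products exceeds $|\GG_n|\ell^5$ is at most $\ell^{-4}$. At $n=n_k$ this is at most $k^{-2}$. By the Borel--Cantelli lemma, $m\in\CC_n$ for all large $n$, almost surely.

\medskip\noindent{\it An inequality for two members of $\CC_n$.}
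Let $D$ be a rational box, and let $U$ be one of the variables $1$, $T_q$, $T_q^2$, with $q\in\mathcal Q$. Then $U$ is bounded and $\E(U\mid X=x)$ is continuous on $J$. As $nh^d$ exceeds a positive power of $n$, Bernstein's inequality and the Borel--Cantelli lemma give, almost surely,
\begin{equation}\label{lln}
\max_{x\in\GG_n}\Big|\frac1{nh^d}\sum_i\1_D\Big(\frac{X_i-x}h\Big)U_i-|D|f(x)\E(U\mid X=x)\Big|\to0.
\end{equation}
Fix a realization for which these countably many limits hold, and for which (\ref{plugin}) holds and $m\in\CC_n$ for large $n$. The rest of the argument is deterministic.

Let $y_n\in I$, and let $x_n$ be a nearest point of $\GG_n$. Choose $g_n,g_n'\in\CC_n$ with $g_n(y_n)=A_n(y_n)$ and $g_n'(y_n)=B_n(y_n)$. Put
\[
u_n(z)=\frac{(g_n'-g_n)(x_n+hz)}{2h^s}.
\]
These functions have three properties.
\begin{itemize}
\item On each fixed cube $D$, $[u_n]_{s,D}\leq L$ for large $n$.
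\item We have $|u_n|\leq\|W_n\|_I/h^s$ on $(I-x_n)/h$, which for large $n$ contains a unit cube containing $0$.
\item We have $u_n(z_n)=W_n(y_n)/h^s$, where $z_n=(y_n-x_n)/h\to0$.
\end{itemize}
Fix $(K,q)$. Apply (\ref{tests}) at $x_n$ to $g_n$ with the pair $(K,q)$, and to $g_n'$ with the pair $(-K,q)$. By (\ref{lln}), only $O(nh^d)$ factors differ from $1$, and each does so by $O(h^s)$. Take logarithms and expand to second order. The third-order terms contribute $O(h^s\ell)$, and the terms involving $\eta_n$ contribute $O(nh^{d+s}\eta_n)=O(h^{d/2}\ell^{5/2})$. Adding the two inequalities and dividing by $\ell=nh^{2s+d}$ yields
\begin{equation}\label{key}
\begin{split}
\frac2{nh^d}\sum_iK_i\,u_n\Big(\frac{X_i-x_n}h\Big)&\leq2\lambda+o(1)\\
&\quad+\frac1{2nh^d}\sum_iK_i^2\Big[\{T_{q,i}-g_n(X_i)\}^2+\{T_{q,i}-g_n'(X_i)\}^2\Big].
\end{split}
\end{equation}
The right-hand side is bounded in $n$. If $x_n\to x_0$ and $u_n\to u$ locally uniformly, the left-hand side tends to $2f(x_0)\int Ku$. This follows from (\ref{lln}) on approximating $u$ by step functions.

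\medskip\noindent{\it The order of the width.}
Suppose that $t_n=\|W_n\|_I/h^s\to\infty$ along a subsequence, and let $y_n$ maximize $W_n$. By Lemma \ref{compact} and the Arzel\`a--Ascoli theorem, along a further subsequence $x_n\to x_0$ and $u_n/t_n\to u$ locally uniformly, with $u$ continuous and $u(0)=1$. Dividing (\ref{key}) by $t_n$ gives $\int Ku\leq0$ for all $K\in\mathcal K$, which is impossible. Hence $\|W_n\|_I=O(h^s)$.

\medskip\noindent{\it The constant.}
Now let $y_n$ maximize $W_n/\rho_n(s,L;\cdot)$. Every subsequence has a further subsequence along which $x_n\to x_0$ and $u_n\to u$ locally uniformly, with $[u]_{s,\R^d}\leq L$. Since $m\in\CC_n$, the differences $g_n-m$ and $g_n'-m$ are $O(h^s)$ on $I$. By Lemma \ref{compact}, after rescaling, they are $O(h^s)$ on $x_n+hD$ for each fixed cube $D$. So $g_n(X_i)$ and $g_n'(X_i)$ may be replaced by $m(x_0)$ on the right of (\ref{key}), and (\ref{lln}) gives
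\[
2f(x_0)\int Ku\leq2\lambda+f(x_0)\Var(T_q\mid X=x_0)\int K^2
\]
for all $(K,q)$. As $\mathcal Q$ is dense in $L^2([0,\tau],dG)$, Lemma \ref{synthetic} lets us replace the variance by $\sigma_*^2(x_0)$. Let $K$ approach $u\1_D/\sigma_*^2(x_0)$ in $L^2(D)$, and then let the rational box $D$ increase to $\R^d$. We obtain
\[
\frac{f(x_0)}{\sigma_*^2(x_0)}\int u^2\leq2\lambda.
\]
By (\ref{variational}), $W_n(y_n)/h^s\to u(0)\leq\rho(x_0)$. Since $\rho$ is continuous and positive, the proof is complete.
\end{proof}

\subsection{Selection of $s$ and $L$}

\begin{prop}\label{select}
Let $\Theta\subset(0,r)\times(0,\infty)$ be nonempty and compact. Assign to each $\theta\in\Theta$ an open neighbourhood $U(\theta)$. There is a certainty band on $\PP(\Theta)$ such that, for all $\theta\in\Theta$ and $P\in\PP(\theta)$, some $\theta'\in\Theta$ satisfies $\theta\in U(\theta')$ and
\[
\limsup_n\ \sup_{x\in I}W_n(x)/\rho_n(\theta';x)\leq1\quad\text{almost surely.}
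\]
\end{prop}

\begin{proof}
{\it Tests.} Divide $J$ into $\lceil n^{1/(2d)}\rceil^d$ equal cubes. On each cube, let $\tilde m_n$ be the average of the $\hat T_{0,i}$ with $X_i$ in the cube, or $0$ if there are none. Let $P\in\PP(s,L)$, for any $0<s<r$ and $L>0$. Almost surely, each cube eventually holds at least a constant times $\sqrt n$ observations. By Lemma \ref{compact}, $m$ is H\"older continuous with a positive exponent. Hoeffding's inequality, applied given the covariates, and Fact \ref{km} then show that $\|\tilde m_n-m\|_J=O(n^{-c})$ almost surely, for some $c>0$.

Say that a closed set $\mathcal A\subset C(J)$ is \emph{accepted} if $\inf_{g\in\mathcal A}\|\tilde m_n-g\|_J\leq1/\log n$, and \emph{rejected} otherwise. With probability one:
\begin{itemize}
\item[(a)] for large $n$, all sets containing $m$ are accepted simultaneously;
\item[(b)] each fixed closed set not containing $m$ is rejected for large $n$.
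\end{itemize}

\noindent{\it A transfinite sequence of models.}
Set $\Theta_0=\Theta$. If $\Theta_\alpha$ is nonempty, let $\theta_\alpha=(s_\alpha,L_\alpha)$ be its point with the smallest $s$ and, among those, the largest $L$. Set $\Theta_{\alpha+1}=\Theta_\alpha\setminus U(\theta_\alpha)$, and take intersections at limit ordinals. These compact sets decrease strictly. Since the plane has a countable base, they become empty at a countable ordinal, which is a successor by compactness.

Put $\mathcal A_\alpha=\bigcup_{\theta\in\Theta_\alpha}\Sigma(\theta)$. The set $\{(\theta,g):g\in\Sigma(\theta)\}$ is closed in $\Theta\times C(J)$, so each $\mathcal A_\alpha$ is closed. Let $\hat\alpha_n$ be the least $\alpha$ such that $\mathcal A_{\alpha+1}$ is rejected. It exists, and $\Theta_{\hat\alpha_n}\neq\emptyset$, because the empty set is always rejected. Our band is $\BB_n^\theta$ with $\theta=\theta_{\hat\alpha_n}$. It is a measurable choice among countably many bands.

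\medskip\noindent{\it Coverage and width.}
Let $P\in\PP(\Theta)$. The set $\Theta(m)=\{\theta\in\Theta:m\in\Sigma(\theta)\}$ is nonempty and compact. By compactness, the first ordinal whose set $\Theta_\alpha$ misses $\Theta(m)$ is a successor, say $\alpha^*+1$. Then $m\in\mathcal A_{\alpha+1}$ for all $\alpha<\alpha^*$, while $m\notin\mathcal A_{\alpha^*+1}$. By (a) and (b), $\hat\alpha_n=\alpha^*$ for all large $n$, almost surely.

We have $m\in\Sigma(s,L)$ for some $(s,L)\in\Theta_{\alpha^*}$. Either $s>s_{\alpha^*}$, or $s=s_{\alpha^*}$ and $L\leq L_{\alpha^*}$. In both cases (\ref{local}) holds for $\theta_{\alpha^*}$. So Proposition \ref{known} gives eventual coverage, with half-width at most $(1+o(1))\rho_n(\theta_{\alpha^*};\cdot)$.

Finally, any $\theta\in\Theta(m)$ lies outside $\Theta_{\alpha^*+1}$, so $\theta\in U(\theta_\alpha)$ for some $\alpha\leq\alpha^*$. As $\theta_{\alpha^*}\in\Theta_\alpha$, the choice of $\theta_\alpha$ ensures that $\rho_n(\theta_{\alpha^*};\cdot)\leq\rho_n(\theta_\alpha;\cdot)$ on $I$ for large $n$. Take $\theta'=\theta_\alpha$.
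\end{proof}

\subsection{Proof of Theorem \ref{orders}}

Clearly (i) implies (ii). Assume (ii), and fix $(t,L')\in\Theta$. Theorem \ref{lower}(i) gives a law $P$, with $m$ a polynomial and $[m]_{t,J}<L'$, such that
\begin{equation}\label{wide}
\liminf_nP(\|W_n\|_I\geq c\,a_n(t))>0.
\end{equation}
Hence $a_n(t)=O(w_n(\theta))$ for every $\theta\in\Theta$ with $m\in\Sigma(\theta)$. Since $|\Delta_v^rm|=O(|v|^r)$ and $J$ is bounded, $s\mapsto[m]_{s,J}$ is continuous on $(0,r)$. So $m\in\Sigma(\theta)$ for all $\theta$ near $(t,L')$, which gives $(W.1)$. Also $m\in\Sigma(s,L)$ for all $s\in[s_0,s_1]$ once $L$ is large. Taking $t=s_0$ gives $(W.2)$.

Assume (iii), with $L_1\geq\min\Lambda$. Apply Proposition \ref{select} to $\Theta'=\Theta\cap\{L\leq L_1\}$, with the neighbourhoods of $(W.1)$. Use the resulting band if $\mathcal A_0=\bigcup_{\theta\in\Theta'}\Sigma(\theta)$ is accepted. Otherwise use $\BB_n^{(s_0,k)}$, where $k$ is the least positive integer such that $\Sigma(s_0,k)$ is accepted, or $k=1$ if there is none.

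Let $P\in\PP(\theta)$ with $\theta\in\Theta$. If $m\in\mathcal A_0$, the first band is eventually used, and covers. Its half-width is $O(w_n(\theta))$ by $(W.1)$ when $\theta\in\Theta'$. It is always $O(a_n(s_0))$, which suffices by $(W.2)$ when $\theta\notin\Theta'$.

If $m\notin\mathcal A_0$, then $\theta\notin\Theta'$ and the second band is eventually used. As $[m]_{s_0,J}<\infty$, properties (a) and (b) show that $k$ is eventually the least positive integer with $m\in\Sigma(s_0,k)$. Proposition \ref{known} and $(W.2)$ complete the proof of (i). \qed

\subsection{Proof of Theorem \ref{main}}

Let $S$ be well-ordered. For each $t$, the set $S\cap(t,\infty)$ is empty or has a least element. So each $(t,L')\in\Theta$ has an open neighbourhood $U(t,L')$ in which every $(s,L)\in S\times\Lambda$ satisfies $s\leq t$ and $L'\leq(1+\e)L$. If $\Lambda$ is finite, this is also possible with $\e=0$. For such $(s,L)$ and large $n$, we have $\rho_n(t,L';\cdot)\leq(1+\e)\rho_n(s,L;\cdot)$ on $I$. Proposition \ref{select} gives (i).

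If $S$ is not well-ordered, it contains a sequence decreasing strictly to some $t\in[s_0,s_1)$. Theorem \ref{lower}(i), applied to $(t,L)$, gives a law satisfying (\ref{wide}), with $m$ a polynomial and $[m]_{t,J}<L$. By continuity of $s\mapsto[m]_{s,J}$, we have $m\in\Sigma(s,L)$ for some $s>t$ in the sequence. For small $\e>0$, $c\,a_n(t)\geq n^\e a_n(s)$ for all large $n$. This proves (ii). \qed

\subsection{Proofs of Corollaries \ref{cor1}, \ref{cor2} and \ref{cor3}}

The first assertion of Corollary \ref{cor1} follows by applying Theorem \ref{main}(ii) to the set in question. For the second, intersect $\BB_n$ with the band of Theorem \ref{main}(i) for $S=\{s\}$, and keep $\BB_n$ whenever the intersection is empty at some point.

Corollary \ref{cor2} is Theorem \ref{orders} with $w_n(s,L)=a_n(\varphi(s))$, since $a_n(t)=O(a_n(t'))$ if and only if $t'\leq t$.

For Corollary \ref{cor3}, note that $m\in C^3(J)$ implies $|\Delta_v^4m(x)|=o(|v|^3)$, uniformly in $x$. So (\ref{local}) holds with $s=3$ and any $L>0$, and Proposition \ref{known} gives the first assertion.

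For the second, fix $f$, $G$ and the conditional law outside $J$. Give the corresponding subset of $\PP_3$ the distance of Section 5.2 plus $\|m-m'\|_{C^3(J)}$. This is again a Baire space, so one of the sets $\XX_N$ has an interior point $P$. Take $s=3$ and a smooth compactly supported $u$ with $u(0)>0$. Then $\|\gamma_j\|_{C^3}\leq\|u\|_{C^3}$. After multiplying $u$ by a small constant, we have $\kappa<2\lambda$, and the laws $P^{t\gamma_j}$, $0\leq t\leq1/2$, lie in $\XX_N$ for large $n$. The rest of the proof of Theorem \ref{lower}(i) applies unchanged and gives (\ref{wide}) with $t=3$. \qed

\appendix
\section{Appendix}

The first fact is Whitney's inequality in several variables (see \cite{DL}).

\begin{fact}\label{whitney}
There is a constant $c_{r,d}$ such that, for every closed cube $D\subset\R^d$ and every $u\in C(D)$, some polynomial $\pi$ of total degree less than $r$ satisfies
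\[
\|u-\pi\|_D\leq c_{r,d}\sup\{|\Delta_v^ru(x)|:x,\,x+rv\in D\}.
\]
\end{fact}

The second follows from the law of the iterated logarithm for the Kaplan--Meier estimator (see \cite{FR}, \cite{CH}).

\begin{fact}\label{km}
If $Y$ and $C$ are independent with continuous distribution functions, and $P(Z>\tau)>0$, then $\sup_{t\leq\tau}|G_n^\star(t)-G(t)|=O(\sqrt{\log\log n/n})$ almost surely.
\end{fact}

\end{document}
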